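# A Short Primal Proof of Convergence for the Quadratic Programming Approach to the $\ell_1$ Multiblock Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Elia and Dahleh approximate the multiblock $\ell_1$ control problem by quadratic programs that measure the first $N$ closed-loop samples in $\ell_1$ and the rest in $\mathcal H_2$. This paper gives a short proof of their convergence theorem that uses no duality. The setting is theirs: a finite-dimensional plant whose control and measurement channels have full rank on the unit circle. One inequality yields the convergence of the costs and upper bounds, the optimality of weak\* limits, and the norm convergence of the rows that attain the optimal cost. The lower bounds follow from convexity. Along a weak\* convergent subsequence, the whole closed loop converges in $\ell_1$ if those rows of the control channel have full column rank on the unit circle. An example shows that full normal rank, the hypothesis printed in the original, is not enough for this last conclusion. Under that hypothesis, convergence is proved in $\mathcal H_2$.**

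***Index Terms*—Convergence, $\ell_1$ control, optimal control, quadratic programming.**

## I. Introduction

The multiblock $\ell_1$ problem is infinite dimensional, and in practice it is solved by approximation. The available schemes differ in what they certify and in the data they need.

The $Q$-design method [1] restricts the Youla parameter to a finite impulse response (FIR). It gives controllers and converging upper bounds, but no lower bounds. Truncation of the constraints and delay augmentation [3], [4] supply lower bounds, at the price of computing interpolation conditions. The scaled-$Q$ method [6] and its mixed objective version [7] avoid those conditions by adding a bound or a penalty on the norm of the Youla parameter.

The method of Elia and Dahleh [5] needs neither device. It minimizes the squared $\ell_1$ norm of the first $N$ closed-loop samples plus the squared $\mathcal H_2$ norm of the remainder. Their theorem says that this finite-dimensional program produces converging upper and lower bounds, together with solutions that approach an $\ell_1$ optimum. The proof in [5] uses the duals of both problems, the interpolation operator, approximation by finitely supported dual sequences, alignment conditions, a polynomial parameterization, and a closed range argument. The proof given here needs none of these, and it does not assume that an $\ell_1$ optimum exists.

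The idea is easiest to see for a scalar closed loop. Let $\mu^o$ be the optimal $\ell_1$ cost, and let $a_N$ and $b_N$ be the norms of the head and the tail of the $N$th solution. Comparison with fixed closed loops gives $\limsup(a_N^2+b_N^2)\le(\mu^o)^2$. A sample-by-sample limit of the solutions is feasible, so its norm is at least $\mu^o$. The part of the head that accounts for this limit therefore uses up the whole cost. Nothing is left for the tail, or for the distance between the head and the limit.

The ingredients have precedents. The method, the bounds, and the ideas behind Lemmas 3.1 and 3.2 (orthogonality, and equivalence of norms in finite dimension) come from [5]. Passing to a limit of bounded Youla parameters is the argument of [6] and [7]. A weak\* limit also appears in [5, Appendix C], after the convergence of the cost has been obtained by duality. The role of the rows that attain the optimal cost goes back to [4], and identity (9) below is the elementary case of the Brezis–Lieb lemma [2]. The simplification comes from taking the limit first and applying (9) row by row.

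One statement of [5] needs a correction. Its Theorem 4.4 and Corollary 4.2 infer from full normal rank that a certain block of $U$ has a continuous inverse. This inference fails when the block has a zero on the unit circle, and Section V shows that the two statements are then false in general. They are proved here with such zeros excluded. All the other convergence results of [5, Sec. IV] are proved with no added hypothesis.

Section II fixes the setting, and Section III describes the approximating problem. Section IV proves convergence. Section V gives the counterexample, and Section VI concludes.

## II. Notation and Problem Setup

For a one-sided or two-sided sequence $G$ of real matrices with $m$ rows, let
$$\|G\|_1=\max_i\sum_{j,t}|g_{ij}(t)|,\qquad \|G\|_2^2=\sum_{i,j,t}|g_{ij}(t)|^2 .$$
Products are convolutions, $\hat G(\lambda)=\sum_tG(t)\lambda^t$, and $G^\sim(t)=G(-t)^T$. Then $\|FG\|_1\le\|F\|_1\|G\|_1$ and $\|G\|_2\le\sqrt m\,\|G\|_1$. The $i$th row of $G$ is written $G_i$.

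A rational matrix with no poles on the unit circle is identified with its Laurent coefficients there, which are summable. It is *stable* if it has no poles in the closed unit disc. The space $\ell_1$ consists of the summable sequences supported on $t\ge0$. A sequence in $\ell_1=c_0^*$ converges weak\* exactly when it is bounded and converges sample by sample.

A closed-loop map is *feasible* if it equals $H-UQV$ for some $Q\in\ell_1$. Here $H$ is $n_z\times n_w$ and $Q$ is $n_u\times n_y$. The $\ell_1$ problem is
$$\mu^o=\inf\{\|\Phi\|_1:\ \Phi=H-UQV,\ Q\in\ell_1\}.\tag{1}$$

*Assumption 2.1:* $H$, $U$, and $V$ are stable and real rational. At every point of the unit circle, $\hat U$ has full column rank and $\hat V$ has full row rank.

This is what the Youla parameterization [3], [8] provides under the state-space hypotheses of [5, Assumption 2.1]. It is in force throughout.

As in [5], the parameterization is centered at the $\mathcal H_2$ optimum. This uses the standard inner–outer factorization [8]: a stable real rational $G$ with full column rank on the unit circle can be written $G=G_{\rm in}G_{\rm out}$, where $G_{\rm in}$, $G_{\rm out}$, and $G_{\rm out}^{-1}$ are stable and real rational, and $G_{\rm in}^\sim G_{\rm in}=I$.

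Factor $U$ and $V^T$ in this way and absorb the outer factors into $Q$. Then replace $H$ by $H-UQ_*V$, where $Q_*$ is the part of $U^\sim HV^\sim$ supported on $t\ge0$, which is stable and rational. These steps change neither the feasible set nor the rank of any set of rows of $\hat U$ on the circle. We may therefore assume
$$U^\sim U=I,\qquad VV^\sim=I,\qquad (U^\sim HV^\sim)(t)=0\quad(t\ge0).\tag{2}$$
By (2), $\langle H,UQV\rangle=\langle U^\sim HV^\sim,Q\rangle=0$ and $\|UQV\|_2=\|Q\|_2$. Hence every feasible $\Phi=H-UQV$ satisfies
$$Q=U^\sim(H-\Phi)V^\sim,\qquad \|\Phi\|_2^2=\|H\|_2^2+\|Q\|_2^2.\tag{3}$$

## III. Approximation Method

For $N\ge1$, let $P_N$ set the samples with $t\ge N$ to zero, and let $T_N=I-P_N$. The approximating problem of [5] is
$$\mu_N^2=\inf_{\Phi\text{ feasible}}J_N(\Phi),\qquad J_N(\Phi)=\|P_N\Phi\|_1^2+\|T_N\Phi\|_2^2.\tag{4}$$

*Lemma 3.1:* The infimum in (4) is attained, and every minimizer has $T_NQ=0$.

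*Proof:* By (3),
$$J_N(\Phi)=\Big(\|P_N\Phi\|_1^2-\|P_N\Phi\|_2^2+\|H\|_2^2+\|P_NQ\|_2^2\Big)+\|T_NQ\|_2^2 .$$
By causality, the bracket depends only on $P_NQ$. So deleting a nonzero $T_NQ$ strictly lowers the cost. On the finite-dimensional space where $T_NQ=0$, the cost is continuous. It is also coercive, since $\|Q\|_2^2\le\|\Phi\|_2^2\le n_zJ_N(\Phi)$. □

Thus (4) is a finite convex quadratic program, once the $\ell_1$ term is expressed by linear inequalities.

*Lemma 3.2:* There is a constant $c$, independent of $N$ and $Q$, such that $\Phi=H-UQV$ satisfies $\|T_N\Phi\|_1\le c\|T_N\Phi\|_2$ whenever $T_NQ=0$.

*Proof:* Choose a real scalar polynomial $d$, with no zeros in the closed unit disc, such that $d\hat H$ and all the products $d\hat u_{ik}\hat v_{lj}$ are polynomial. Let $r$ bound their degrees and the degree of $d$.

Both $d\hat\Phi$ and $d\,\widehat{P_N\Phi}$ are polynomial of degree less than $N+r$, and their difference is divisible by $\lambda^N$. Hence $\widehat{T_N\Phi}=\lambda^NR/d$, with $R$ a polynomial matrix of degree less than $r$. The matrices $R/d$ form a fixed finite-dimensional subspace of $\ell_1$, on which the two norms are equivalent. The shift $\lambda^N$ preserves both norms. □

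## IV. Convergence Properties

For each $N$, let $\Phi^N=H-UQ^NV$ be any minimizer of (4), and put
$$a_N=\|P_N\Phi^N\|_1,\qquad b_N=\|T_N\Phi^N\|_2,\qquad \bar\mu_N=\|\Phi^N\|_1 .$$
Then $\mu_N^2=a_N^2+b_N^2$. Lemmas 3.1 and 3.2 give
$$\|T_N\Phi^N\|_1\le c\,b_N.\tag{5}$$

### A. Convergence of the Cost, the Upper Bounds, and the Solutions

The first theorem contains Theorems 4.1–4.3 and Corollary 4.1 of [5].

*Theorem 4.1:* Under Assumption 2.1, the following hold.

1. $b_N\to0$, and $\mu_N$, $a_N$, and the upper bounds $\bar\mu_N\ge\mu^o$ all converge to $\mu^o$.
2. Every subsequence of $\{\Phi^N\}$ has a weak\* convergent subsequence, and every such limit solves (1). If (1) has a unique solution, the whole sequence converges weak\* to it.
3. Along any subsequence converging weak\* to $\Phi^o$, we have $\|\Phi_i^N-\Phi_i^o\|_1\to0$ for each row with $\|\Phi^o_i\|_1=\mu^o$.

*Proof:* Every feasible $\Phi$ satisfies $\mu_N^2\le J_N(\Phi)\to\|\Phi\|_1^2$. Hence
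$$\limsup\mu_N\le\mu^o.\tag{6}$$
Feasibility of $\Phi^N$ and (5) give
$$\mu^o\le\bar\mu_N\le a_N+cb_N\le\mu_N+cb_N.\tag{7}$$

Since $b_N\le\mu_N$, the sequence $\{\Phi^N\}$ is bounded in $\ell_1$. By (3), so is $\{Q^N\}$. By a diagonal argument, every subsequence has a further subsequence along which $Q^N$ converges sample by sample, and the limit $Q^o$ lies in $\ell_1$ by Fatou's lemma. Each sample of $UQV$ involves only finitely many samples of $Q$. So, along this further subsequence,
$$\Phi^N\to H-UQ^oV\quad\text{weak*}.\tag{8}$$
In particular, every weak\* limit of a subsequence is feasible.

Next, if summable scalar families $x_N$ converge entrywise to a summable family $x$, then
$$\|x_N\|_1=\|x\|_1+\|x_N-x\|_1+o(1).\tag{9}$$
Indeed, $|x_N|-|x_N-x|$ tends entrywise to $|x|$ and is bounded in absolute value by $|x|$, so dominated convergence applies.

Now let $\Phi^N\to\Phi^o$ weak\* along a subsequence, and set $e_{iN}=\|P_N\Phi^N_i-\Phi^o_i\|_1$. Apply (9) to the row $P_N\Phi_i^N$, whose norm is at most $a_N$. With (6), this gives, along the subsequence and for every $i$,
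$$\boxed{\ \limsup\Big[\big(\|\Phi^o_i\|_1+e_{iN}\big)^2+b_N^2\Big]\le(\mu^o)^2.\ }\tag{10}$$

By (10), no row of $\Phi^o$ has norm greater than $\mu^o$. Since $\Phi^o$ is feasible, it is optimal. Together with (8), this proves part 2.

At least one row of $\Phi^o$ therefore has norm $\mu^o$. For each such row, (10) forces $e_{iN}\to0$ and $b_N\to0$. By (5), $\|\Phi_i^N-\Phi^o_i\|_1\le e_{iN}+cb_N\to0$, which is part 3.

Finally, every subsequence has a further subsequence on which $b_N\to0$, so $b_N\to0$. Part 1 now follows from (6) and (7). □

### B. A Sequence of Lower Bounds

The lower bound of [5, Sec. IV-C] is
$$\underline\mu_N=\frac{\mu_N^2}{a_N+\sqrt{n_z}\,b_N},$$
taken to be zero if $\mu_N=0$.

*Theorem 4.2:* Under Assumption 2.1, $\underline\mu_N\le\mu^o$ for every $N$, and $\underline\mu_N\to\mu^o$.

*Proof:* Let $\Phi$ be feasible, with $a=\|P_N\Phi\|_1$ and $b=\|T_N\Phi\|_2$. For $0<s\le1$, the map $(1-s)\Phi^N+s\Phi$ is feasible. Minimality of $\Phi^N$ and the triangle inequality give
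$$a_N^2+b_N^2\le\big(a_N+s(a-a_N)\big)^2+\big(b_N+s(b-b_N)\big)^2 .$$
Subtract the left side, divide by $2s$, and let $s\to0$. The result is
$$\mu_N^2\le a_Na+b_Nb\le\big(a_N+\sqrt{n_z}\,b_N\big)\|\Phi\|_1 .$$
Taking the infimum over $\Phi$ gives $0\le\underline\mu_N\le\mu^o$. Convergence is immediate if $\mu^o=0$, and otherwise follows from part 1 of Theorem 4.1. □

### C. Strong Convergence of the Suboptimal Solutions

Let $\Phi^N\to\Phi^o=H-UQ^oV$ weak\* along a subsequence, and let $\mathcal I=\{i:\|\Phi^o_i\|_1=\mu^o\}$. The subscript $\mathcal I$ selects the rows in this set. The *well-posed* case of [5] is $\operatorname{card}\mathcal I=n_u$. The next theorem also allows more rows.

*Theorem 4.3:* Under Assumption 2.1, the following hold along this subsequence.

1. If $\hat U_{\mathcal I}$ has full column rank at every point of the unit circle, then $Q^N\to Q^o$ and $\Phi^N\to\Phi^o$ in the $\ell_1$ norm.
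2. If $\hat U_{\mathcal I}$ only has full normal column rank, then both converge in the $\mathcal H_2$ norm.

*Proof:* The rational matrix $\hat L=(\hat U_{\mathcal I}^\sim\hat U_{\mathcal I})^{-1}\hat U_{\mathcal I}^\sim$ is a left inverse of $\hat U_{\mathcal I}$. On the unit circle, away from the poles of $\hat L$,
$$\hat Q^N-\hat Q^o=-\hat L\,\big(\hat\Phi^N_{\mathcal I}-\hat\Phi^o_{\mathcal I}\big)\,\hat V^\sim.\tag{11}$$
By part 3 of Theorem 4.1, $\|\Phi^N_{\mathcal I}-\Phi^o_{\mathcal I}\|_1\to0$.

In case 1, $\hat L$ has no poles on the circle, so $\|L\|_1<\infty$. Then (11) gives $\|Q^N-Q^o\|_1\to0$.

In case 2, (11) tends to zero at all but finitely many points of the circle. It is uniformly bounded because $\{Q^N\}$ is bounded in $\ell_1$. Dominated convergence and Parseval's identity give $\|Q^N-Q^o\|_2\to0$.

In both cases, the claim for $\Phi^N$ follows from $\Phi^N-\Phi^o=-U(Q^N-Q^o)V$. □

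Part 1 is the corrected form of [5, Theorem 4.4 and Corollary 4.2].

## V. Example

This section shows that full normal rank does not give convergence in $\ell_1$, even for a well-posed problem. Consider the plant
$$x(t+1)=w(t)+u(t),\qquad z_1=x-u,\qquad z_2=u,\qquad y=w .$$
It is stable, with $D_{11}=0$, $D_{22}=0$, $D_{12}=[-1\ \ 1]^T$, and $D_{21}=1$. Its two system matrices
$$\begin{bmatrix}-e^{-i\theta}&1\\1&-1\\0&1\end{bmatrix},\qquad\begin{bmatrix}-e^{-i\theta}&1\\0&1\end{bmatrix}$$
have rank two for all $\theta$. So it meets every hypothesis of [5, Assumption 2.1].

The stabilizing controllers are $u=qy$ with $q\in\ell_1$, and the closed loop is
$$\hat\Phi=\begin{bmatrix}\lambda-(1-\lambda)\hat q\\ \hat q\end{bmatrix}.$$
The minimizers $\Phi^N$ do not depend on the parameterization, so we may work with $q$.

For $t\ge1$, the samples $0,\dots,t$ of the first row sum to $1-q(t)$. Letting $t\to\infty$ shows $\|\Phi\|_1\ge1$. Hence $\mu^o=1$, and $\hat\Phi^o=[\lambda\ \ 0]^T$ is optimal. For this solution $\mathcal I=\{1\}$, so the problem is well posed. Moreover, $\hat U_{\mathcal I}=1-\lambda$ has full normal rank.

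*Proposition 5.1:* For this plant and $N\ge2$, every minimizer of (4) has
$$q(0)=0,\qquad q(1)=\dots=q(N-1)=1/N.\tag{12}$$
Consequently $\Phi^N\to\Phi^o$ weak\*, but no subsequence converges in the $\ell_1$ norm.

*Proof:* Put $\epsilon=q(N-1)$, $m=\min_{1\le t<N}q(t)$, and $a=\|P_N\Phi\|_1$. The two rows give
$$a\ge1-m\ge1-\epsilon,\qquad a\ge\sum_{t<N}|q(t)|\ge(N-1)m .$$
It follows that $a\ge1-1/N$. Equality forces $m=1/N$ and then (12). Conversely, (12) gives equality.

The tail cost is $\sum_{t\ge N}\big[(q(t-1)-q(t))^2+q(t)^2\big]$. By homogeneity, its infimum over $T_Nq$ is $p\epsilon^2$ for a constant $p$. The choice $T_Nq=0$ shows that $0\le p\le1$. So the first $N$ samples of a minimizer must minimize $a^2+p\epsilon^2$.

Let $g(\epsilon)=(1-\epsilon)^2+p\epsilon^2$, which is strictly decreasing for $\epsilon\le1/2$. The choice (12) costs $g(1/N)$. If $\epsilon<1/N$, the cost is at least $g(\epsilon)>g(1/N)$. If $\epsilon\ge1/N$, the cost is at least $g(1/N)$, and equality requires $a=1-1/N$. This proves (12).

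By (12), the bounded sequence $\{\Phi^N\}$ converges to $\Phi^o$ sample by sample, hence weak\*. However, its second row has norm at least $1-1/N$, while the second row of $\Phi^o$ is zero. □

The optimizer spends all the slack in the second row to gain $1/N$ in the first. The zero of $\hat U_{\mathcal I}$ at $\lambda=1$ is what makes this trade possible.

## VI. Conclusion

Under the assumptions of [5], the convergence of the quadratic programming method rests on inequality (10), supported by the orthogonality in (3) and the finite dimension of the space of tails. The lower bounds need only convexity along a segment. Along a weak\* convergent subsequence, the rows that attain the optimal cost always converge in $\ell_1$. The remaining rows do so when $\hat U_{\mathcal I}$ has full column rank on the unit circle, and this condition cannot be weakened to full normal rank.
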